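# The Simulation Cost of Robust Simulation Based Inference

Claude

*Autonomous unpublished manuscript*

> *When a simulator is misspecified, inference can be aimed at the projection parameter, which minimizes a discrepancy between the model and the true distribution. We study how many simulated observations this takes. We require coverage uniformly over simulators whose law is $s$-Hölder, $s\ge1$, in a $d$-dimensional parameter, and we allow parameter values to be chosen adaptively. Suppose there are $n$ observations and the model misses the truth by $\delta$. A confidence set of width $O(n^{-1/2})$ then costs on the order of $n$, $(n\delta^2)^{s/(s-1)}$ or $n^{-d/2}(n\delta)^{2+d/s}$ simulations, according to the size of $\delta$. For Lipschitz simulators the cost is $n(1+n\delta^2)^{1+d/2}$, so the dimension enters the exponent only through misspecification. The lower bound holds for every convex discrepancy, at each model that meets explicit conditions. We match it up to constants for the maximum mean discrepancy (MMD) with a bounded kernel, when the squared MMD has a quadratic minimum. If seeds can be reused and the simulator is smooth for each seed, the MMD cost becomes $n+(\delta n^{1-s/2})^{d/s}$ up to logarithms, which is sharp for the Gaussian kernel.*

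## 1 Introduction

Simulation based inference (SBI) builds estimators and confidence sets from simulated draws of a model $\mathcal P=\{P_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$. Simulators are rarely exact. Tomaselli, Ventura and Wasserman (2025), henceforth TVW, therefore target the *projection parameter* $\theta^*$, which minimizes a discrepancy $D(P_\theta,P)$ from the true distribution $P$. They obtain confidence sets by inverting tests of relative fit (Park et al., 2023; Takatsu and Kuchibhotla, 2025), which avoid the usual regularity conditions.

The method of TVW draws $N$ parameter values at random and simulates $m$ observations at each. They note that the cost grows exponentially with $d$, suggest active learning as a remedy, and leave open how much it can achieve. We answer this question for confidence sets whose coverage is uniform over a smoothness class of simulators. The answer depends sharply on how wrong the model is; see Table 1.

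| Regime | Misspecification | Simulated observations |
|---|---|---|
| I | $\delta\le n^{-1/(2s)}$ | $n$ |
| II | $n^{-1/(2s)}<\delta\le n^{s/2-1}$ | $(n\delta^2)^{s/(s-1)}$ |
| III | $\delta>n^{s/2-1}$ | $n^{-d/2}(n\delta)^{2+d/s}$ |

*Table 1: Optimal cost of a confidence set of width $O(n^{-1/2})$ for the MMD projection, under the conditions of Corollary 5. Regime II is empty for $s=1$ and regime III is empty for $s\ge2$. Constants depend on $d$.*

Simulation sizes that suffice for minimum distance estimation appear in Nickl and Pötscher (2010) and Briol et al. (2019). There the simulated criterion is available at every $\theta$, whereas we count every call. Zeng et al. (2026) show that misspecification slows particular finite-difference calibration algorithms.

The closest lower bounds concern the optimization of a scalar function from noisy values. For fixed $\delta$ and $s\ge2$, the exponent in regime II is that of Polyak and Tsybakov (1990). Wang et al. (2018) give local minimax rates for smooth functions. Bachoc et al. (2021), de Montbrun and Gerchinovitz (2024) and Zhao (2026a) determine the cost of certifying the optimum of a Lipschitz function. Formally inserting the profile $(\delta^2+|\theta-\theta^*|^2)^{1/2}$ into Zhao's formula gives our rate for $s=1$. Zhao (2026b) proves related bounds for calibrating a simulation based test over a nuisance parameter.

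These results do not settle our problem. A call returns an observation, which says more than a noisy value of the discrepancy. A lower bound must also perturb the simulator itself, and not just the objective. We do this by mixing the simulator with the true distribution, which works for all convex discrepancies at once.

**Our Contributions.**

(1) We prove a lower bound on the number of simulations for convex discrepancies, including the three used by TVW. It applies at each model satisfying conditions (A1)–(A3) below, and it allows arbitrary adaptive designs (Section 3).

(2) We give a relative fit confidence set for the MMD with finite sample coverage. When the squared MMD has a quadratic minimum, it attains the lower bound for every $s\ge1$, with no logarithmic loss and without knowing $\delta$ (Section 4).

(3) We find the MMD cost up to logarithms when seeds can be reused and the simulator is smooth for each seed. For the Gaussian kernel and fixed small $\delta>0$, a nearly linear budget suffices at all quadratic minima if and only if $s\ge2d/(d+2)$ (Section 5).

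All proofs are in the appendix.

## 2 Simulators, Procedures and Rates

Let $\Theta=[0,1]^d$. We write $|\cdot|$ for the sup norm, $B(z,t)$ for the closed cube of radius $t$ about $z$, and $e_i$ for the coordinate vectors. Fix $s\ge1$, $L>0$ and $\alpha\in(0,1/3)$, and put $q=\lceil s\rceil-1$.

Let $f$ map $\Theta$ into a Banach space. We write $[f]_s\le L$ if $f$ is $q$ times continuously differentiable, its partial derivatives of orders $1,\dots,q$ have norm at most $L$, and those of order $q$ satisfy
$$\|\partial f(\theta)-\partial f(\theta')\|\le L|\theta-\theta'|^{s-q}.$$
Such an $f$ is $dL$-Lipschitz. Let $\mathfrak M(s,L)$ be the class of models with $[\mathcal P]_s\le L$ in the total variation norm $\|\cdot\|_1$. Its members need not be identifiable, and for $s=1$ they need not be differentiable. An *instance* is a pair $(\mathcal P,P)$.

**Procedures.** A procedure observes $Y_1,\dots,Y_n\sim P$ and makes at most $M$ calls to the simulator, at no more than $N$ distinct parameter values. A call at $\theta$ returns a fresh draw from $P_\theta$. Each $\theta$ may depend on the data, on earlier draws and on external randomness. The output is a set $\hat C$.

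The procedure is *honest* if
$$\mathbb P(\theta^*\in\hat C)\ge1-\alpha$$
for every $\mathcal P\in\mathfrak M(s,L)$, every $P$, and every minimizer $\theta^*$ of $D(P_\theta,P)$. It *has width $r$* at an instance if $\mathbb P(\operatorname{diam}\hat C\le r)\ge1-\alpha$ there.

**The Rate.** For $0<r\le1$ and $0\le\delta\le1$, define
$$
h=h(r,\delta)=\begin{cases}
r^{1/s}, & \delta\le r^{1/s} & \text{(I)}\\
(r/\delta)^{1/(s-1)}, & r^{1/s}<\delta\le r^{2-s} & \text{(II)}\\
(r^2/\delta)^{1/s}, & \delta>r^{2-s} & \text{(III)}
\end{cases}
$$
and
$$\mathcal R(r,\delta)=h^{-2s}\max\{1,r/h\}^d.$$
Taking $r=n^{-1/2}$ gives Table 1.

The intuition is as follows. A simulator can hide a bump of width $h$ and height $h^s$, and detecting it takes $h^{-2s}$ calls inside the bump. A bump along the model moves the projection by $h^s$. A bump toward $P$ moves it by about $\min\{\delta h^{s-1},(\delta h^s)^{1/2}\}$. The value $h(r,\delta)$ is the width at which one of these reaches $r$. When $h<r$, there are $(r/h)^d$ places to search.

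## 3 Lower Bounds for Convex Discrepancies

Call $D\ge0$ a *convex discrepancy* if $D(P,P)=0$ and $Q\mapsto D(Q,P)$ is convex and lower semicontinuous in total variation. Projections then exist for all models in $\mathfrak M(s,L)$. Examples are the squared Hellinger distance, the MMD, the Kullback–Leibler divergence, and the power divergence between densities with exponent in $(0,1]$.

**Theorem 1.** *Let $D$ be a convex discrepancy and let $[\mathcal P]_s\le L/2$. Let $\theta^*\in[1/4,3/4]^d$ be a projection of $P$, with $D^*=D(P_{\theta^*},P)<\infty$. Let $K\ge1$ and $\delta\in[0,1]$, and suppose that*

*(A1) $\mathrm{KL}(P_\theta,P_{\theta'})\le K|\theta-\theta'|^2$ for all $\theta,\theta'$.*

*If $\delta>0$, suppose also that for all $\theta\in B(\theta^*,\delta/4)$:*

*(A2) $dP/dP_\theta\le K$ and $\chi^2(P,P_\theta)\le K\delta^2$;*

*(A3) $D((1-w)P_\theta+wP,P)<D^*$ whenever $K|\theta-\theta^*|^2/\delta^2<w\le1$.*

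*There are $c,\Gamma>0$, depending only on $(d,s,L,K,\alpha)$, such that every honest procedure with width $r\le1/24$ at $(\mathcal P,P)$ satisfies*
$$M\ge c\,\mathcal R(r,\delta),\qquad N\ge c\,(r/h)^d.$$
*Suppose further that $\delta\ge\Gamma r^{1/s}$, and that the procedure draws its $N$ values independently from a density bounded by $K$ and makes $m$ calls at each. Then*
$$Nm\ge c\,h^{-2s-d},\qquad N\ge c\,h^{-d}.$$
*These bounds hold even if $P$ is known. The bounds on $N$ hold even if a call reveals $P_\theta$ exactly.*

Condition (A3) says that the discrepancy grows at most quadratically. By convexity, it holds if $D^*>0$ and
$$D(P_\theta,P)\le D^*\left(1+K|\theta-\theta^*|^2/\delta^2\right).$$
In particular, suppose that $D^*>0$ and that, near $\theta^*$, the function $D(P_\theta,P)$ is twice continuously differentiable and $dP/dP_\theta$ is uniformly bounded. Then (A2) and (A3) hold for some fixed $\delta>0$ and $K$.

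This covers the misspecified Gaussian location example of TVW for all three of their discrepancies, on any parameter interval with $\theta^*$ in its middle half. Even there, a method that is honest over Lipschitz simulators needs on the order of $n^{5/2}$ draws to reach width $O(n^{-1/2})$.

Changing the discrepancy to a nonsmooth one does not avoid the bound in the worst case.

**Lemma 2.** *Let $D$ be a convex discrepancy. Suppose there are $d+2$ linearly independent distributions such that, on their mixtures with positive weights, $D$ is finite and vanishes only on the diagonal. Then there are $K$ and $\delta_0>0$ with the following property. For each $\delta\in[0,\delta_0]$, some instance with a unique projection, and with $P_\theta$ polynomial in $\theta$, satisfies the hypotheses of Theorem 1.*

**Remark:** *TVW observe that $N>n\log n$ random parameter values suffice when the p-value function is infinitely smooth. No dimension-free rule of this kind gives honest root-$n$ sets under finite smoothness of the simulator. For fixed $\delta>0$, random designs need $N\gtrsim n^{d/s}$ if $s\le2$ and $N\gtrsim n^{d/(2s-2)}$ if $s\ge2$. For $s=1$, adaptive designs still need $N\gtrsim n^{d/2}$.*

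## 4 An Optimal Confidence Set for the MMD

Let $k$ be a bounded measurable kernel with a separable reproducing kernel Hilbert space and feature map $\phi$. We scale it so that $\|\phi\|\le1/2$, which does not change the projection. Put
$$\mu(\theta)=\int\phi\,dP_\theta,\qquad \nu=\int\phi\,dP,\qquad F(\theta)=\|\mu(\theta)-\nu\|^2,$$
so that $F$ is the squared MMD. Sample averages of $\phi$ are denoted by $\hat\mu(\theta)$ and $\hat\nu$. We call an instance *$\kappa$-regular with misfit $\delta$* if $F(\theta^*)=\delta^2$ and
$$\kappa|\theta-\theta^*|^2\le F(\theta)-F(\theta^*)\le\kappa^{-1}|\theta-\theta^*|^2\qquad\text{for all }\theta\in\Theta.\tag{1}$$
Regularity is used only to bound the cost. Coverage will not depend on it.

**Estimating Relative Fit.** Fix a center $z$ and let $a(\theta)=\mu(\theta)-\mu(z)$ and $v=\mu(z)-\nu$. The relative fit of $\theta$ is
$$\Delta(\theta)=F(\theta)-F(z)=\|a(\theta)\|^2+2\langle a(\theta),v\rangle.$$
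We estimate it by $\hat\Delta=\|\hat a\|^2+2\langle\hat a,\hat v\rangle$, which needs only kernel evaluations. In the cross term, an error in $\hat a$ is multiplied by $\|\hat v\|\approx\delta$. This is why mild misspecification is cheap.

**Lemma 3.** *Let $\mathcal P\in\mathfrak M(s,L)$, $z\in\Theta$, $t\in(0,1]$ and $\beta\in(0,1/2]$. Let $S\subset\Theta$ be a dyadic cube of side $\ell$ that meets $B(z,t)$. From at most $C\ell^{-2s}\log(1/\beta)$ calls one can construct $\hat a$ such that, with probability at least $1-\beta$,*
$$\sup_{\theta\in S\cap B(z,t)}\|\hat a(\theta)-a(\theta)\|\le A\,\ell^{s-1}\min\{\ell,t\}.$$
*Here $C$ and $A\ge1$ depend only on $(d,s,L)$.*

Set
$$\gamma=\frac{\kappa}{128},\qquad \eta=\frac{\gamma}{3+4dL},\qquad J=\lceil\log_2(2/r)\rceil,\qquad \alpha_j=\frac{\alpha\,2^{j-J}}{8}.$$
Choose $c_0\in(0,1]$ with $Ac_0^{s-1}\le\eta$ if $s>1$, and with $Ac_0\le\eta$ if $s=1$.

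> **Algorithm 1: Sequential Relative Fit Confidence Set**
>
> Start with $B_0=\Theta$ and any $z_0\in\Theta$. For $j=0,\dots,J-1$, put $t=2^{-j}$ and $z=z_j$, and do the following.
>
> 1. **Measure the misfit.** Estimate $\mu(z)$ to within $\eta t/2$ with failure probability $\alpha_j$, and set $\hat v=\hat\mu(z)-\hat\nu$. Let $\ell$ be the largest power of 2 not exceeding $c_0h(t,\|\hat v\|)$.
> 2. **Find a new center.** Use Lemma 3, with cubes of side $\ell$, to compute $\hat\Delta$ on a minimal $\sqrt{\gamma\kappa}\,t$-net in $B_j$, with total failure probability $\alpha_j$. Let $z'$ be the minimizer on the net and $\hat\Delta_{\min}$ the minimum.
> 3. **Reject the rest.** Let $O=B_j\setminus B(z',t/2)$. For each dyadic cube $S$ of side $\ell$ that meets $O$, compute fresh estimates $\hat\Delta$ on $S$, the $i$-th with failure probability $\alpha_j2^{-i}$. Continue until one satisfies $\hat\Delta>\hat\Delta_{\min}+2\gamma t^2$ throughout $S\cap O$.
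> 4. Set $z_{j+1}=z'$ and $B_{j+1}=B_j\cap B(z',t/2)$.
>
> Return $B_J$. If the budget $M$ runs out first, return the current $B_j$.

Step 3 makes no multiplicity correction, because only the cube containing $\theta^*$ matters for coverage. This is the intersection–union principle (Berger, 1982), which Zhao (2026b) also uses for this purpose. The data are not split.

**Theorem 4.** *There are $C_0,C_1$, depending only on $(d,s,L,\kappa,\alpha)$, such that the following holds for $C_0n^{-1/2}\le r\le1$. Algorithm 1 is honest for every $M$. At every $\kappa$-regular instance with $\mathcal P\in\mathfrak M(s,L)$ and misfit $\delta$, it has width $r$ provided that $M\ge C_1\mathcal R(r,\delta)$.*

**Corollary 5.** *Suppose that $k$ is characteristic and the sample space has at least $d+2$ points. Let $\kappa$ and $\delta_0$ be sufficiently small, let $0\le\delta\le\delta_0$, and let $C_0n^{-1/2}\le r\le1/24$. Consider the smallest $M$ for which an honest procedure has width $r$ at all $\kappa$-regular instances in $\mathfrak M(s,L)$ with misfit $\delta$. This $M$ lies between two constant multiples of $\mathcal R(r,\delta)$, with constants free of $n$, $r$ and $\delta$.*

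**Remark:** *Without step 3, the last center $z_J$ is still within $r$ of $\theta^*$ at regular instances, with probability at least $1-\alpha$, and the cost is only $O(h^{-2s})$. For $s=1$ and fixed $\delta>0$, finding the projection to root-$n$ accuracy therefore takes $O(n^2)$ draws, while an honest confidence set takes $n^{2+d/2}$.*

## 5 Reusing Seeds

TVW note that many simulators have the form $Y(\theta)=G(U,\theta)$, so that one seed $U$ can serve several values of $\theta$. To model this, let $U_1,U_2,\dots$ be unobserved independent copies of $U$, and let a call $(i,\theta)$ return $G(U_i,\theta)$. Let $\mathfrak G(s,L)$ be the class of simulators with $[\phi(G(u,\cdot))]_s\le L$ for every $u$. In this section, honesty is over $\mathfrak G(s,L)$. Define
$$\mathcal R_{\rm seed}(r,\delta)=r^{-2}+(\delta r^{s-2})^{d/s}.$$

**Theorem 6.** *(i) Let $C_0n^{-1/2}\le r\le1/2$. There is an honest procedure that has width $r$ at every $\kappa$-regular instance in $\mathfrak G(s,L)$ with misfit $\delta$, provided that*
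$$M\ge C\,\mathcal R_{\rm seed}(r,\delta)\log^4(1/r).$$

*(ii) Let $k$ be a Gaussian kernel on $\mathbb R^{d+1}$, let $L$ be sufficiently large, and let $\kappa$ and $\delta_0$ be sufficiently small. For each $\delta\le\delta_0$ there is a $\kappa$-regular instance in $\mathfrak G(s,L)$ with misfit $\delta$ at which every honest procedure of width $r\le1/24$ needs $M\ge c\,\mathcal R_{\rm seed}(r,\delta)$.*

*The constants are free of $n$, $r$ and $\delta$.*

Part (i) combines Algorithm 1 with the multilevel Monte Carlo method of Heinrich and Sindambiwe (1999). For fixed $\delta>0$ and $r\asymp n^{-1/2}$, the rate is $n+n^{d(2-s)/(2s)}$, which is linear exactly when $s\ge2d/(d+2)$. For Lipschitz simulators it is $n+n^{d/2}$.

## 6 Conclusion

For MMD projections at regular instances, active learning brings the cost of an honest root-$n$ confidence set down to $O(n)$ when the misfit is $O(n^{-1/(2s)})$. For larger misfit, no design achieves a linear budget with independent draws. The same obstruction applies to every convex discrepancy under (A1)–(A3).

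Our upper bounds are for the MMD only. The Hellinger and power divergences also require density estimation and may cost more. The procedures need bounds on $s$ and $L$, and our constants grow at least exponentially with $d$. At unidentified instances Algorithm 1 keeps its coverage but may return a large box, and the optimal cost there remains open. Finally, the lower bounds concern uniform coverage. They do not restrict methods that are valid only asymptotically at each fixed simulator.

## Appendix: Proofs

The constants $c,C>0$ may change from line to line. They never depend on $n$, $r$ or $\delta$.

**Preliminaries.** We use three facts about the rate.

(R1) $h^s\le r$ and $\delta h^{s-1}\min\{h,r\}\le r^2$. Also, $h<r$ exactly in regime III.

(R2) If $\delta'\le C\max\{\delta,r^{1/s}\}$, then $h(r,\delta')\ge c\,h(r,\delta)$.

(R3) $r^2\mathcal R(r,\delta)$ is nonincreasing in $r$, and $\mathcal R(r/2,\delta)\le C\mathcal R(r,\delta)$. The same holds with $h^{-2s}$ in place of $\mathcal R$.

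Fact (R1) follows by substitution. For (R2), note that $h$ is continuous, nonincreasing and piecewise a power of $\delta$, and is constant for $\delta\le r^{1/s}$. For (R3), note that $\mathcal R$ is continuous and piecewise a power of $r$, with exponents $-2$, $-2s/(s-1)$ and $d-4-2d/s$. The last occurs only when $s<2$, so all are at most $-2$. For $h^{-2s}$ the last exponent is $-4$.

We also use a concentration bound. If $X_1,\dots,X_m$ are iid in a Hilbert space and $\|X_i\|\le\sigma$, then
$$\mathbb P\left(\|\bar X-\mathbb EX_1\|>3\sigma\sqrt{x/m}\right)\le e^{-x},\qquad x\ge1.\tag{2}$$
This follows from $\mathbb E\|\bar X-\mathbb EX_1\|\le\sigma/\sqrt m$ and the bounded differences inequality.

**Proof of Theorem 1.** Keep $P$ fixed. Call $\mathcal P'\in\mathfrak M(s,L)$ an *alternative* if it has a projection $\theta'\notin B(\theta^*,r)$. The event $\theta'\in\hat C$ has probability at least $1-\alpha$ under $\mathcal P'$. Under $\mathcal P$ it has probability at most $2\alpha$, by coverage and the width requirement. So the two laws of the run are at total variation distance at least $1-3\alpha$.

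Let $\theta_i$ be the values called. Pinsker's inequality and the chain rule, used as in Kaufmann et al. (2016), give
$$\mathbb E\sum_i\mathrm{KL}(P_{\theta_i},P'_{\theta_i})\ge2(1-3\alpha)^2.\tag{3}$$
If the models agree outside a set $S$, the two runs can be coupled until the first call in $S$. Hence
$$\mathbb P(\text{some call is in }S)\ge1-3\alpha,\tag{4}$$
even if calls reveal $P_\theta$. Both displays are under $\mathcal P$.

*Step 1: a dilation.* Let $P'_\theta=P_{\theta/(1+8r)}$. This model belongs to $\mathfrak M(s,L)$. It has the projection $(1+8r)\theta^*$, which lies in $\Theta$ and is at least $2r$ from $\theta^*$. By (A1), each term in (3) is at most $64Kr^2$. Thus $M\ge cr^{-2}$, and $N\ge1$ by (4).

If $\delta<\Gamma r^{1/s}$, with $\Gamma$ as chosen in Step 3, then (R2) gives $h\ge cr^{1/s}\ge cr$. In this case the theorem is proved.

*Step 2: mixing with the truth.* Let $\psi(y)=y_1\zeta(y)$, where $\zeta$ is a smooth cutoff with values in $[0,1]$, equal to 1 on $[-1/2,1/2]^d$ and compactly supported in $(-1,1)^d$. For a cube $B(x,\ell)\subset B(\theta^*,\delta/4)$, set
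$$w(\theta)=\frac{\lambda\ell^s}{\delta}\,\psi\Big(\frac{\theta-x}{\ell}\Big),\qquad P'_\theta=P_\theta+w(\theta)(P-P_\theta).$$

We check that $\mathcal P'\in\mathfrak M(s,L)$ for a small constant $\lambda\le1/(2K)$. On $[-1,1]^d$, the map $g(y)=(P-P_{x+\ell y})/\delta$ has $\|g\|_1\le\sqrt K$ by (A2). It also has $[g]_s\le L$, because $\ell\le\delta\le1$. By Leibniz's rule, $\psi g$ extended by zero satisfies $[\psi g]_s\le C$. Since
$$P'_\theta-P_\theta=\lambda\ell^s(\psi g)\big((\theta-x)/\ell\big),$$
we get $[\mathcal P']_s\le L/2+C\lambda\le L$.

Next, $|w|\le\lambda$. So by (A2), $dP'_\theta/dP_\theta=1+Z$ with $|Z|\le1/2$ and $\int Z\,dP_\theta=0$. Thus $P'_\theta$ is a probability measure. The inequality $-\log(1+Z)\le-Z+Z^2$ gives, inside the cube,
$$\mathrm{KL}(P_\theta,P'_\theta)\le w(\theta)^2\chi^2(P,P_\theta)\le K\lambda^2\ell^{2s}.\tag{5}$$
The two models agree outside the interior of the cube.

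We now locate the new projections. If $w=w(\theta)\le0$, then $P_\theta=(P'_\theta+|w|P)/(1+|w|)$. Convexity and $D(P,P)=0$ give $D(P'_\theta,P)\ge D(P_\theta,P)\ge D^*$. On the other hand, suppose that some $\theta_0$ has
$$w(\theta_0)>K|\theta_0-\theta^*|^2/\delta^2.\tag{6}$$
Then (A3) gives $D(P'_{\theta_0},P)<D^*$. So under (6), every projection of $\mathcal P'$ lies in $\{w>0\}$, where the first coordinate exceeds $x_1$. If also $x_1\ge\theta_1^*+r$, then $\mathcal P'$ is an alternative.

*Step 3: placing the cubes.* Choose $\Lambda\ge2$ such that $\lambda\Lambda^s>18K$ and, if $s>1$, also $\lambda\Lambda^{s-1}>4K$. Set $\Gamma=4(3+\Lambda)$ and assume $\delta\ge\Gamma r^{1/s}$, so that we are in regime II or III. All the cubes below lie in $B(\theta^*,\delta/4)$, because
$$3r+\Lambda\max\{h,r\}\le(3+\Lambda)r^{1/s}\le\delta/4.$$

Suppose first that $\Lambda h\le r$. Then we are in regime III and $h^s=r^2/\delta$. Take $\ell=\Lambda h$ and pack $\lfloor r/\ell\rfloor^d$ cubes $B(x,\ell)$ with disjoint interiors into $B(\theta^*+2re_1,r)$. For each, the point $\theta_0=x+\ell e_1/2$ is within $3r$ of $\theta^*$, and
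$$w(\theta_0)=\frac{\lambda\Lambda^sr^2}{2\delta^2}>\frac{9Kr^2}{\delta^2}.$$
So each cube gives an alternative.

Suppose instead that $\Lambda h>r$. Then $s>1$, since for $s=1$ we have $h=r^2/\delta\le r/\Gamma$. In regimes II and III, $\delta\max\{h,r\}^{s-1}\ge r$. Take a single cube, with $\ell=\Lambda\max\{h,r\}$ and $x=\theta^*+re_1$. At $\theta_0=\theta^*+2re_1$,
$$w(\theta_0)=\frac{\lambda\ell^{s-1}r}{\delta}\ge\frac{\lambda\Lambda^{s-1}r^2}{\delta^2}>\frac{4Kr^2}{\delta^2}.$$
So this cube gives an alternative.

*Step 4: counting.* In both cases we have at least $c\max\{1,r/h\}^d$ disjoint open cubes of radius $\ell\le\Lambda^2h$, each giving an alternative. By (3) and (5), each cube receives at least $ch^{-2s}$ calls in expectation. By (4), each is visited with probability at least $1-3\alpha$. Summing over the cubes gives the first two bounds.

Under the random design, a given cube receives at most $CNmh^d$ calls in expectation and is visited with probability at most $CNh^d$. This gives the other two bounds. $\Box$

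**Proof of Lemma 2.** Let $P$ be the equal mixture of the $d+2$ distributions. Let $V$ be the $(d+1)$-dimensional space of their linear combinations with total mass zero, and give it any Euclidean norm $\|\cdot\|_V$. Each $\xi\in V$ satisfies $|d\xi/dP|\le C\|\xi\|_V$. The function $f(\xi)=D(P+\xi,P)$ is finite and convex near 0, hence continuous there.

For small $\delta>0$, let $D^*>0$ be the maximum of $f$ on the sphere of radius $\delta$, attained at $\delta\xi_0$. By convexity and $f(0)=0$, we have $f<D^*$ on the open ball.

We claim that $f(\xi)>D^*$ whenever $\langle\xi,\xi_0\rangle_V>\delta$. Indeed, the line from $\xi$ through $\delta\xi_0$ continues into the open ball. So $\delta\xi_0$ is a proper convex combination of $\xi$ and a point where $f<D^*$, and the claim follows.

Complete $\xi_0$ to an orthonormal basis $\xi_0,\dots,\xi_d$. Let $\theta^*$ be the center of $\Theta$, write $u=\theta-\theta^*$, and put
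$$P_\theta=P+\delta(1+\|u\|_2^2)\,\xi_0+\rho\sum_{i=1}^du_i\xi_i.$$
For small constants $\rho>0$ and $\delta_0>0$, we have $[\mathcal P]_s\le L/2$ and $1/2\le dP_\theta/dP\le3/2$. Conditions (A1) and (A2) follow, using $\mathrm{KL}\le\chi^2$. By the claim, $\theta^*$ is the unique projection. Finally, for large $K$,
$$\|P_\theta-P\|_V^2=\delta^2(1+\|u\|_2^2)^2+\rho^2\|u\|_2^2\le\delta^2+K|u|^2.\tag{7}$$
If $K|u|^2/\delta^2<w\le1$, then
$$(1-w)^2\|P_\theta-P\|_V^2\le(1-w)^2(1+w)\delta^2<\delta^2,$$
which proves (A3). For $\delta=0$, use the same model with any orthonormal basis. $\Box$

**Proof of Lemma 3.** Place $(q+1)^d$ nodes in $S$ by rescaling a fixed tensor grid. Let $S^+$ be the concentric cube of side $3\ell$, intersected with $\Theta$. Let $[f]_s\le L$, and let $\pi$ be a polynomial of degree at most $q$ in each variable whose node values are within $\ell^s$ of those of $f$. We claim that, on $S^+$,
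$$\|\pi-f\|\le A_0\ell^s\qquad\text{and}\qquad\operatorname{Lip}(\pi-f)\le A_0\ell^{s-1}.\tag{8}$$

To see this, let $T$ be the Taylor polynomial of $f$ of degree $q$ at the center of $S$. On $S^+$, the remainder $f-T$ has norm $O(\ell^s)$ and Lipschitz constant $O(\ell^{s-1})$. The polynomial $\pi-T$ has node values of norm $O(\ell^s)$. On $S^+$, the Lagrange basis polynomials are $O(1)$ with Lipschitz constants $O(1/\ell)$. This proves (8).

The embedding is linear with norm at most $1/2$, so $[\mu]_s\le L$. By (2), $C\ell^{-2s}\log(1/\beta)$ calls estimate $\mu$ to within $\ell^s$ at all nodes and at $z$, with probability at least $1-\beta$. Let $\pi$ interpolate the estimates at the nodes.

If $\ell<t$, put $\hat a(\theta)=\pi(\theta)-\hat\mu(z)$. The error is at most $(A_0+1)\ell^s$. If $\ell\ge t$, then $z\in S^+$, and we put $\hat a(\theta)=\pi(\theta)-\pi(z)$. The error on $S\cap B(z,t)$ is at most $A_0\ell^{s-1}t$. Take $A=A_0+1$. $\Box$

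**Proof of Theorem 4.** At every stage, $B_j\subset B(z,t)$, $t>r/2$ and $\|\hat v\|\le1$. By (2), for large $C_0$ the event
$$E=\{\|\hat\nu-\nu\|\le\eta r/4\}$$
has probability at least $1-\alpha/4$. Call a simulation estimate *accurate* if it meets its stated error bound. On $E$, an accurate step 1 gives $\|\hat v-v\|\le\eta t$.

*The error in $\hat\Delta$.* Write $h=h(t,\|\hat v\|)$ and $\varepsilon=A\ell^{s-1}\min\{\ell,t\}$. The choice of $c_0$ gives $\varepsilon\le\eta h^{s-1}\min\{h,t\}$, where for $s=1$ we use $h\le t$. By (R1),
$$\varepsilon\le\eta t,\qquad\varepsilon\|\hat v\|\le\eta t^2.\tag{9}$$
On $B_j$ we have $\|a\|\le dLt$. So if $\|\hat v-v\|\le\eta t$, then wherever $\|\hat a-a\|\le\varepsilon$,
$$|\hat\Delta-\Delta|\le\varepsilon^2+2\varepsilon\|a\|+2\varepsilon\|\hat v\|+2\|a\|\,\|\hat v-v\|\le(3+4dL)\eta t^2=\gamma t^2.\tag{10}$$

*Coverage.* Let $\theta^*$ be any projection. At each stage, once $\ell$ is chosen, designate one cube of side $\ell$ containing $\theta^*$. Consider the event that $E$ holds and that all estimates made in step 1, in step 2, and on the designated cubes in step 3 are accurate. Its complement has probability at most $\alpha/4+3\sum_j\alpha_j<\alpha$.

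On this event, if $\theta^*\in O$, then every estimate on the designated cube satisfies
$$\hat\Delta(\theta^*)\le\Delta(\theta^*)+\gamma t^2\le\Delta(z')+\gamma t^2\le\hat\Delta_{\min}+2\gamma t^2.$$
Step 3 then cannot finish. Hence $\theta^*$ is never removed, whatever the budget.

*Progress at a regular instance.* Run the algorithm without a budget. Let $E_j$ be the event that $E$ holds and that steps 1 and 2 are accurate at every stage up to $j$ that is reached. Then $\mathbb P(E_{J-1})\ge1-\alpha/2$.

Work on $E_j$ and assume inductively that $\theta^*\in B_j$. By (1), some point of the net has $F\le F(\theta^*)+\gamma t^2$. By (10),
$$F(z')\le F(\theta^*)+3\gamma t^2.$$
So $|z'-\theta^*|<t/4$ by (1), and $\theta^*\in B_{j+1}$.

For $\theta\in O$ we have $|\theta-\theta^*|\ge t/4$, and therefore
$$F(\theta)-F(z')\ge\kappa t^2/16-3\gamma t^2=5\gamma t^2.$$
By (10), any accurate estimate in step 3 finishes its cube.

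*Cost.* The event $E_j$ is determined before step 3 of stage $j$. Given the past, attempt $i$ on a cube is reached with probability at most $2^{1-i}$, and it costs at most $C\ell^{-2s}(i+\log(1/\alpha_j))$ calls. The expected cost per cube is thus at most $C\ell^{-2s}(J-j)$. There are at most $(2t/\ell+2)^d$ cubes. The net has bounded size, so steps 1 and 2 cost at most $C(t^{-2}+\ell^{-2s})(J-j)$.

On $E_j$, (1) gives $\|v\|^2=F(z)\le\delta^2+t^2/\kappa$, so
$$\|\hat v\|\le\delta+Ct.\tag{11}$$
By (R2), $\ell\ge c\,h(t,\delta)$. Let $W$ be the total number of calls. Using (R3),
$$\mathbb E\big[W\,\mathbb I(E_{J-1})\big]\le C\sum_{j<J}(J-j)\,\mathcal R(2^{-j},\delta)\le C\,\mathcal R(r,\delta)\sum_{j<J}(J-j)4^{j-J}\le C\,\mathcal R(r,\delta).$$
By Markov's inequality, $\mathbb P(W>C_1\mathcal R(r,\delta))\le\alpha$ for large $C_1$. A completed run returns a box of diameter at most $2^{1-J}\le r$.

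The same sum with step 3 omitted is $O(h(r,\delta)^{-2s})$ on $E_{J-1}$, which proves the remark after Corollary 5. $\Box$

**Proof of Corollary 5.** The upper bound is Theorem 4. For the lower bound, apply Lemma 2 to $d+2$ point masses, with $\|\cdot\|_V$ equal to the MMD. By the identity in (7), the resulting instance has misfit $\delta$ and satisfies (1) with $\kappa$ free of $\delta$. Now apply Theorem 1. $\Box$

**Proof of Theorem 6(i).** Keep step 1 of Algorithm 1, with fresh seeds, and set
$$\varepsilon=\eta t^2/\max\{t,\|\hat v\|\}.$$
This satisfies (9). Below we construct one estimate with $\sup_{B_j}\|\hat a-a\|\le\varepsilon$ with probability at least $1-\alpha_j$. Use it for step 2 and for a single pass of step 3, and return $B_j$ if the pass fails. With probability at least $1-\alpha/2$, (10) then holds throughout $B_j$ at every stage. On that event, the coverage and progress arguments for Theorem 4 apply unchanged.

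*The estimate.* Let $f_u(\theta)=\phi(G(u,\theta))-\phi(G(u,z))$, so that $\mathbb Ef_U=a$. Let $I_i$ denote piecewise interpolation on dyadic cubes of side $\ell_i=2^{-i}t$, with boundaries assigned so that the partitions are nested. Let $p$ be the least $i\ge0$ with $A\ell_i^s\le\varepsilon/2$. Since $\varepsilon\ge\eta r^2/4$, we have $p+1\le C\log(1/r)$. By (8), $\|\mathbb EI_pf_U-a\|\le\varepsilon/2$.

Write $I_pf_u=\sum_{i=0}^pT_i$, with $T_0=I_0f_u$ and $T_i=(I_i-I_{i-1})f_u$. At most $C2^{id}$ cubes of level $i$ meet $B_j$. On each of them, $T_i$ is a polynomial that can be computed from $O(1)$ calls with one seed. Its norm there is at most $\sigma_i$, where $\sigma_0=Ct$ by the Lipschitz bound and $\sigma_i=C\ell_i^s$ for $i\ge1$ by (8).

Average $T_i$ over $\lceil C\sigma_i^2\varepsilon^{-2}\log^3(1/r)\rceil$ fresh seeds. There are at most $r^{-C}$ nodes in all, and $\alpha_j\ge cr$. By (2) and a union bound over the nodes, with probability at least $1-\alpha_j$ every average is uniformly within $\varepsilon/(2p+2)$ of its mean. Their sum is the required $\hat a$.

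*Cost.* The number of calls at this stage is at most
$$C\log^3(1/r)\left[\frac{t^2}{\varepsilon^2}+\sum_{i=0}^p2^{id}\Big(1+\frac{\ell_i^{2s}}{\varepsilon^2}\Big)\right]\le C\log^4(1/r)\left[\frac{t^2}{\varepsilon^2}+2^{pd}\right].$$
Here we used that $2^{id}\ell_i^{2s}$ is geometric in $i$, and so is largest at an endpoint. Now $t^2/\varepsilon^2\le Ct^{-2}$. By (11) and the minimality of $p$,
$$2^{ps}\le C(1+t^s/\varepsilon)\le C(1+\delta t^{s-2}).$$
So the stage, including step 1, costs at most $C\,\mathcal R_{\rm seed}(t,\delta)\log^4(1/r)$. If $s<2$, both terms of $\mathcal R_{\rm seed}(t,\delta)$ grow geometrically over the stages. If $s\ge2$, the second term is at most 1. In either case, summing over the stages gives the result. $\Box$

**Proof of Theorem 6(ii).** Let $U\sim N(0,I_{d+1})$ and $G(u,\theta)=u+g(\theta)$, with $g(\theta)=(\theta,0)$. Let $\theta^*$ be the center of $\Theta$, and let $P=N((\theta^*,b),I_{d+1})$ with $0\le b\le1$.

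The squared MMD between $N(x,I)$ and $N(x',I)$ is $c_1(1-e^{-c_2\|x-x'\|_2^2})$ for constants $c_1,c_2>0$. So projections minimize Euclidean distance, the instance is regular, and any small misfit $\delta$ is attained with $b\asymp\delta$. The Gaussian feature map has bounded derivatives of all orders. Hence, for large $L$, every $g'$ with $[g'-g]_s\le1$ defines a simulator in $\mathfrak G(s,L)$.

First take $g'=g-2re_1$, which moves the projection by $2r$. The first use of a seed contributes $2r^2$ to the Kullback–Leibler divergence between the two runs. Later uses contribute nothing, since their outputs are the same function of the past in both runs. As in (3), $M\ge cr^{-2}$.

It remains to treat the case where $\delta r^{s-2}$ exceeds a large constant. Then so does $\delta/r$. Fix $\lambda>0$ with $\lambda[\psi]_s\le1$, and put
$$\tau=10dr^2/b,\qquad\ell=(2\tau/\lambda)^{1/s}.$$
In this case $\tau\le b$ and $\ell\le r$. Pack $\lfloor r/\ell\rfloor^d\ge c(\delta r^{s-2})^{d/s}$ cubes $B(x,\ell)$ with disjoint interiors into $B(\theta^*+2re_1,r)$. For each, let
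$$g'(\theta)=g(\theta)+2\tau\,\psi\big((\theta-x)/\ell\big)\,e_{d+1}.$$
Then $[g'-g]_s\le1$. At $\theta=x+\ell e_1/2$, the squared distance from $g'(\theta)$ to $(\theta^*,b)$ is at most
$$9dr^2+(b-\tau)^2\le9dr^2+b^2-b\tau<b^2.$$
Outside the open cube it is at least $b^2$. So every projection of the perturbed simulator lies in the open cube, which is disjoint from $B(\theta^*,r)$.

The two simulators agree seed by seed outside the open cube, so (4) applies. Summing over the cubes gives $M\ge c(\delta r^{s-2})^{d/s}$. $\Box$
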